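# Learning with side information: lower bounds and optimal rates for arbitrary targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the side information model of Kuusela and Ocone, a training point is labelled together with its images under known measure preserving maps. We consider $k$ labels per point, a class of VC dimension $d$, and a target that may lie outside the class. Suppose that each error set overlaps its preimages with average probability at most $\beta\le1/4$, and put $\sigma=\sqrt\beta+1/k$. When $\varepsilon/\sigma$ and $\delta$ are small and hypotheses may be randomized, the worst-case sample complexity has order $\sigma^2(d+\ln(1/\delta))/\varepsilon^2$. Uniform convergence cannot give this rate, because proper learners lose a factor $\ln(2/\sigma)$ in the dimension term. The optimal rate needs the overlap bound for only one given concept. Under that weaker assumption, a learner that receives the extra labels but not the maps loses a factor $1/\sigma$, which is the entire gain.

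*Keywords:* Agnostic learning; Side information; Minimax lower bounds; Dependent data

## 1. Introduction

To come within $\varepsilon$ of the best concept in a class of VC dimension $d$, with confidence $1-\delta$, a learner needs on the order of $(d+\ln(1/\delta))/\varepsilon^2$ independent examples. This paper asks how far that number can fall when each example $x$ arrives with the labels of $k$ points $x,s_2(x),\dots,s_k(x)$, where the maps $s_j$ preserve the sampling distribution.

Kuusela and Ocone [12] studied the case $k=2$. When no error set overlaps its preimage, they improved the exponential term in the uniform convergence bound from $e^{-2m\varepsilon^2}$ to $e^{-8m\varepsilon^2}$. They obtained nearly as much when all the overlaps are small. They left open the treatment of several maps, the effect on the combinatorial term, and the case of unknown overlap.

We address these three questions for targets that need not belong to the class. Let $\beta$ bound the overlap, and put
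$$\sigma=\sqrt\beta+1/k,\qquad L=\ln(2/\sigma),\qquad \lambda=\ln(1/\delta).$$
The table gives $\varepsilon^2$ times the worst-case sample complexity, up to absolute constants. It holds for $k\ge2$, $0\le\beta\le1/4$, $\varepsilon\le\sigma/2000$ and $\delta\le1/16$, with randomized hypotheses allowed. The entry marked † is proved only for $\beta\ge k^{-2}$ and $\varepsilon\le\beta/2000$.

| Learner | Overlap bounded for every concept | Overlap bounded for one given concept |
|---|---|---|
| Unrestricted | $\sigma^2(d+\lambda)$ | $\sigma^2(d+\lambda)$ |
| Not given the maps, or aggregating concepts | $\sigma^2(dL+\lambda)$ † | $\sigma(d+\lambda)$ |
| Proper | $\sigma^2(dL+\lambda)$ | $\sigma(dL+\lambda)$ |
| Given the maps but no side labels | $\sigma(d+\lambda)$ | $\sigma(d+\lambda)$ |

With no overlap, the first row replaces $\varepsilon$ by $k\varepsilon$ in the classical bound, extending the doubling observed in [12]. No learner improves on this order, and no uniform convergence argument attains it. The last column shows that the side labels alone gain nothing in the worst case, and neither do the maps alone. Together they gain a factor $1/\sigma$. Our results concern the dependence on $k$ and $\beta$; they do not sharpen the numerical exponents for $k=2$.

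Section 3 constructs the optimal learner. Section 4 proves the lower bounds and completes the table. Section 5 treats unknown overlap and gives a bound in terms of the *smallest* overlap in the class, where [12] uses the largest.

The closest later work concerns independent examples. Hanneke, Larsen and Zhivotovskiy [8] showed that proper learners lose a logarithm when the best error $\tau$ is small. Mathiasen, Qian and Zhivotovskiy [14] obtained the optimal excess error $\sqrt{\tau(d+\lambda)/m}+(d+\lambda)/m$; see [13] for multiclass problems. In our setting $\tau$ can have order $\sigma$, so this bound gives only the last row of the table. A factor $\ln k$ also occurs in multi-instance learning [16]. Known transformations that preserve the labels are studied in [17].

Our learner borrows several ideas. Putting the test instance into the objective goes back to Vovk [19] and Azoury and Warmuth [2]. Exploiting a part of the loss that is known in advance is the theme of [15]. We also use the "be the leader" inequality [10], a logarithmic truncation in the spirit of Catoni [5], and the pairing of reverse and forward martingales from [1].

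## 2. Preliminary definitions

Let $X$ have a countably generated $\sigma$-field, and let the measurable maps $s_1=\mathrm{id},s_2,\dots,s_k$ preserve an unknown probability $P$. The class $\mathscr C$ has VC dimension at most $d$, where $d\ge1$. We take it countable to avoid questions of measurability. The target $T$ is an arbitrary measurable set.

For a set $c$, write $c[x]=(\mathbf 1_c(s_jx))_{j\le k}$. An *observation* consists of the points $s_1x,\dots,s_kx$, where $x\sim P$, and their labels $T[x]$. Observations are independent. A hypothesis is a function $h:X\to[0,1]$, read as the probability of predicting 1. Its error and excess error are
$$\operatorname{er}(h)=\int|h-\mathbf 1_T|\,dP,\qquad \operatorname{ex}(h)=\operatorname{er}(h)-\inf_{c\in\mathscr C}P(c\Delta T).$$

For $k\ge2$, the *overlap* of a set $A$ is
$$\omega(A)=\frac1{k(k-1)}\sum_{i\ne j}P(s_i^{-1}A\cap s_j^{-1}A).$$
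For $k=2$ this is the quantity $p_2$ of [12]. We consider two assumptions:

- **(All)** $\omega(c\Delta T)\le\beta$ for every $c\in\mathscr C$.
- **(One)** $\omega(c_0\Delta T)\le\beta$ for one $c_0\in\mathscr C$ that is given to the learner.

The first is the assumption of [12, Theorems 4.4 and 4.5], and it implies the second.

A *tuple predictor* is a measurable map $r:X\to[0,1]^k$. Its loss is $e_r(x)=\|r(x)-T[x]\|$, where $\|u\|=k^{-1}\sum_j|u_j|$. We write $e_c$ for the loss of $x\mapsto c[x]$. Then
$$Pe_c=P(c\Delta T),\qquad Pe_c^2=\frac1kPe_c+\Bigl(1-\frac1k\Bigr)\omega(c\Delta T).$$
Since $Pe_c\le(Pe_c^2)^{1/2}$, solving a quadratic inequality gives
$$P(c\Delta T)\le(Pe_c^2)^{1/2}\le\sqrt{\omega(c\Delta T)}+1/k.\tag{2.1}$$

Learners may use internal randomness. A learner is *proper* if $h$ is a convex combination of indicators of concepts. It is *aggregating* if $h(x)=h(x')$ whenever no concept separates $x$ from $x'$. This includes proper learners and all votes or decision trees over concepts. A learner *not given the maps* sees the complete observations and may output any hypothesis, but must use the same rule for all maps.

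The *sample complexity* of a kind of learner is the least $m$ such that, for every space, class and choice of maps, a learner of that kind achieves $\Pr\{\operatorname{ex}(h)>\varepsilon\}\le\delta$ from $m$ observations for all admissible $(P,T)$.

*Note:* Throughout, $n=d+\lambda$ and $[N]=\{1,\dots,N\}$. The letter $C$ denotes absolute constants, which are also implicit in $\gtrsim$ and $\asymp$. We use Haussler's theorem [9]: for every probability $Q$ and $0<u\le1$, the class has a $u$-cover of size at most $(C/u)^d$ in the distance $Q(c\Delta c')$.

## 3. Bounds of type $C\sigma\sqrt{n/m}$

The upper bound needs one predictor whose loss has a small second moment. It assumes nothing about the overlaps of the concepts.

**Theorem 3.1.** *Let $k\ge1$. Suppose the learner is given a tuple predictor $r$ and a number $v>0$ with $Pe_r^2\le v^2$. From $m$ observations it can form a hypothesis $h$ such that, with probability at least $1-\delta$,*
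$$\operatorname{ex}(h)\le Cv\sqrt{n/m}.$$
*Under* (One), *this applies with $r(x)=c_0[x]$ and $v=\sigma$.*

The proof rests on a decomposition of the loss. Define
$$u_c(x)=\|c[x]-r(x)\|,\qquad g_c(x)=\frac1k\sum_j|r_j(x)-\mathbf 1_T(s_jx)|\,\mathbf 1\{s_jx\notin c\Delta T\}.$$
Checking each coordinate gives
$$e_c=e_r+u_c-2g_c,\qquad 0\le g_c\le e_r.\tag{3.1}$$
The term $g_c$ has a small envelope and is easy to estimate. The term $u_c$ may have large variance, but it involves no labels. A learner who knows the maps can therefore evaluate it at the test point. The following lemma exploits this, and will be used again in Section 5.

**Lemma 3.2.** *Let $a_c(x)\in[0,1]$ be a known function of $(x,c[x])$, and let $b_c(x)$ be a known function of $(x,c[x],T[x])$. Let $H>0$ be given, and let $B:X\to[0,H]$. Suppose that, for each $x$, the map $c\mapsto b_c(x)$ is a convex combination of functions*
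$$c\mapsto\psi(\mathbf 1_c(z),\mathbf 1_c(z')),\qquad z,z'\in X,\quad|\psi|\le B(x).$$
*Put $F_c=Ha_c/(H+a_c)+b_c$. From $2m$ observations one can construct maps $\hat c_1,\dots,\hat c_m:X\to\mathscr C$ such that, with probability at least $1-\delta$,*
$$\frac1m\sum_{i=1}^m\int F_{\hat c_i(x)}(x)\,dP(x)\le\inf_cP(a_c+b_c)+C\Bigl(\frac{PB^2}H+\frac{Hn}m\Bigr).$$

**Proof.** Put $V=PB^2$, $R=mV/H+Hn$ and $\lambda'=\ln(6/\delta)$. We will use six events, each with failure probability at most $e^{-\lambda'}$.

We first record a martingale bound. Let $D_l$ be martingale differences with $|D_l|\le2Hw_l$ for constants $w_l$, and with conditional second moments at most $V_l$, where $V_l$ is predictable. Apply $e^y\le1+y+y^2e^{|y|}/2$ to $y=D_l/(4H)$, and then Markov's inequality. With probability at least $1-e^{-\lambda'}$,
$$\sum_lD_l\le\frac1{8H}\sum_le^{w_l/2}V_l+4H\lambda'.\tag{3.2}$$

*Step 1: The rule.* Let $x_1,\dots,x_m$ be the first half of the sample, and let $\hat b(c)$ be the mean of $b_c$ on the second half. Put $\phi_c=H\ln(1+a_c/H)$. Define $\hat c_i(x)$ as the first minimizer, in a fixed enumeration of $\mathscr C$, of
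$$\sum_{l<i}\phi_c(x_l)+\phi_c(x)+i\,\hat b(c).$$
This expression takes finitely many values as $c$ varies, so a minimizer exists. The concept $c_i=\hat c_i(x_i)$ is a symmetric function of $x_1,\dots,x_i$.

Let $\Phi_i$ be the minimum value at $x=x_i$, with $\Phi_0=0$. Then $\Phi_i\ge\Phi_{i-1}+\phi_{c_i}(x_i)+\hat b(c_i)$. Summing, we obtain for every $c$
$$\sum_i\bigl(\phi_{c_i}(x_i)+\hat b(c_i)\bigr)\le\sum_i\phi_c(x_i)+m\hat b(c).\tag{3.3}$$

*Step 2: The comparison concept.* Fix $c^*$ with $P(a_{c^*}+b_{c^*})$ within $H/m$ of the infimum. Since $Pe^{\phi_{c^*}/H}=1+Pa_{c^*}/H$, Markov's inequality gives, outside the first failure event,
$$\sum_i\phi_{c^*}(x_i)\le mPa_{c^*}+H\lambda'.\tag{3.4}$$

*Step 3: Uniform deviations.* Let $P_i$ be the empirical measure of $x_1,\dots,x_i$. Let $\Delta_i$ be the supremum of $|P_if-Pf|$ over the functions $b_c$ and the function $B^2/H$. All of them are bounded in absolute value by $B$. Define $\Delta'$ in the same way on the whole second half.

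We claim that $E\Delta_i\le C\sqrt{Vd/i}$. The function $B^2/H$ contributes at most $\sqrt{V/i}$. By symmetrization, it remains to show that, for fixed points and independent random signs $\xi_l$,
$$E_\xi\sup_c\Bigl|\sum_{l\le i}\xi_lb_c(x_l)\Bigr|\le CS\sqrt d,\qquad S^2=\sum_{l\le i}B(x_l)^2.$$
By Jensen's inequality, we may replace each $b_c(x_l)$ by a single function $\psi_l(\mathbf 1_c(z_l),\mathbf 1_c(z_l'))$. Let $Q$ give mass $B(x_l)^2/(2S^2)$ to each of $z_l$ and $z_l'$. The vectors associated with $c$ and $c'$ have squared Euclidean distance at most $8S^2Q(c\Delta c')$. Haussler's theorem and Dudley's entropy integral prove the claim.

Consequently $\sum_i\Delta_i$ and $m\Delta'$ have expectations at most $C\sqrt{mVd}\le CR$. Replacing $x_l$ by $x_l'$ changes $\sum_i\Delta_i$ by at most $w_l(B(x_l)+B(x_l'))$, where
$$w_l=\sum_{i=l}^m\frac1i\le1+\ln\frac ml.$$
Its Doob martingale therefore satisfies (3.2) with $V_l=4w_l^2V$. Moreover,
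$$\sum_lw_l^2e^{w_l/2}\le C\sum_l(m/l)^{3/4}\le Cm.$$
The same argument applies to $m\Delta'$ with $w_l=1$. Outside two further failure events,
$$\sum_i\Delta_i+m\Delta'\le CR.\tag{3.5}$$

*Step 4: Conditioning backwards.* Let $\mathscr G_i$ be generated by the second half, the unordered sample $\{x_1,\dots,x_i\}$ with multiplicities, and $x_{i+1},\dots,x_m$. These fields increase as $i$ decreases. Given $\mathscr G_i$, the concept $c_i$ is fixed and $x_i$ has law $P_i$.

Thus the variables $b_{c_i}(x_i)-P_ib_{c_i}$ are martingale differences in reverse order. They are bounded by $2H$, and their conditional second moments are at most $P_iB^2\le V+H\Delta_i$. Also $P_ib_{c_i}\le\hat b(c_i)+\Delta_i+\Delta'$. By (3.2) and (3.5), outside a fifth failure event,
$$\sum_ib_{c_i}(x_i)\le\sum_i\hat b(c_i)+CR.\tag{3.6}$$

*Step 5: Conditioning forwards.* Let $E_i$ denote expectation given the second half and $x_1,\dots,x_{i-1}$. Put $\alpha_i=E_i[Ha_{c_i}(x_i)/(H+a_{c_i}(x_i))]$. Then
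$$E_ie^{-\phi_{c_i}(x_i)/H}=1-\alpha_i/H\le e^{-\alpha_i/H}.$$
Apply Markov's inequality to the resulting supermartingale, and apply (3.2) to the terms $b_{c_i}(x_i)$. Outside the last two failure events,
$$\sum_i\alpha_i\le\sum_i\phi_{c_i}(x_i)+H\lambda',\qquad \sum_iE_ib_{c_i}(x_i)\le\sum_ib_{c_i}(x_i)+CR.$$
The $i$th integral in the lemma equals $\alpha_i+E_ib_{c_i}(x_i)$. Add the last two inequalities, and apply (3.6), (3.3), (3.4) and (3.5) in that order. The sum of the integrals is at most $mP(a_{c^*}+b_{c^*})+CR$. □

Next we pass from tuples to single points.

**Proposition 3.3.** *Given the maps and a tuple predictor $q$, one can define a hypothesis $h$ such that $\operatorname{er}(h)=Pe_q$ for every invariant $P$ and every $T$.*

**Proof.** For maps with measurable inverses, take $h=k^{-1}\sum_jq_j\circ s_j^{-1}$. The identity holds because $|t-y|$ is affine in $t\in[0,1]$ when $y\in\{0,1\}$. General maps are treated in Appendix A. □

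**Proof** (of Theorem 3.1). With a single observation, use $r$ itself. Otherwise, after changing constants, we may assume there are $2m$ observations. Apply Lemma 3.2 with
$$H=v\sqrt{m/n},\qquad a_c=u_c,\qquad b_c=-2g_c\mathbf 1_G,\qquad B=2e_r\mathbf 1_G,$$
where $G=\{e_r\le H/2\}$. The required convex combination has weights proportional to $|r_j(x)-\mathbf 1_T(s_jx)|$. By (3.1),
$$a_c+b_c\le e_c-e_r+4e_r^2/H.\tag{3.7}$$

We move from $r$ only part of the way towards a concept. Put
$$\eta=\frac{u_c}{H+u_c},\qquad\theta=(1-\eta)^2,\qquad q_c(x)=(1-\theta)r(x)+\theta\,c[x].$$
Then $\theta u_c=H\eta-H\eta^2$ and $1-\theta\le2\eta$. Hence
$$\begin{aligned}e_{q_c}-e_r=\theta(u_c-2g_c)&\le H\eta-H\eta^2-2g_c+4\eta e_r\\&\le F_c+4e_r^2/H.\end{aligned}\tag{3.8}$$

Let $q(x)=m^{-1}\sum_iq_{\hat c_i(x)}(x)$. The lemma, (3.7) and (3.8) give
$$Pe_q\le\inf_cPe_c+C(v^2/H+Hn/m).$$
Substitute the value of $H$ and apply Proposition 3.3. □

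## 4. Lower bounds of the form $K/\varepsilon^2$

Throughout this section, $k\ge2$, $0\le\beta\le1/4$, $0<\varepsilon\le\sigma/2000$ and $0<\delta\le1/16$. The theorems are in Section 4.2.

### 4.1. Preliminaries

All our examples use the iterates of one map of order $k$. For a finite set $W$ and a probability $Q$ on it, let
$$X=W\times\mathbb Z_k,\qquad s_j(w,i)=(w,i+j-1),\qquad P=Q\times\text{uniform}.$$
If $A$ has $a_w$ points in the orbit $w$, then $\omega(A)=E_Q[a_w(a_w-1)]/(k(k-1))$.

Put $\ell=\max\{1,\lfloor k\sqrt\beta/2\rfloor\}$ and $\rho=\ell/k$. Then
$$\max\{\sigma/5,\sqrt\beta/4\}\le\rho\le\min\{\sigma,1/2\}.$$
Orbits containing at most $\ell$ points of $A$ contribute at most $\beta/4$ in total to $\omega(A)$.

We use the following form of the inequalities of Fano and Le Cam. Here $D$ denotes Hamming distance.

**Lemma 4.1.** *Let $N\ge2$, and let the laws $Q_\vartheta$, $\vartheta\in[N]^d$, have pairwise relative entropies at most $\kappa$. Suppose an estimator based on $m$ independent draws satisfies $D(\hat\vartheta,\vartheta)\le d/16$ with probability at least $1-\delta'$ for every $\vartheta$, where $\delta'\le1/8$. Then*
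$$m\kappa\gtrsim d\ln N+\ln(1/\delta').$$

**Proof.** Write $\mathrm{kl}$ for binary relative entropy. Data processing, applied to two parameters that differ in every coordinate, gives
$$m\kappa\ge\mathrm{kl}(1-\delta',\delta')\ge\tfrac12\ln(1/\delta')\ge\ln2.$$
Now choose $\vartheta$ uniformly. If the data came instead from one fixed $Q_{\vartheta_0}$, Chernoff's bound would limit the probability of success to $\exp(-d\,\mathrm{kl}(15/16,1/N))\le N^{-d/2}$. Data processing gives $m\kappa\ge\frac7{16}d\ln N-\ln2$. Combine the two bounds. □

In computing $\kappa$, we use $\ln\frac{1+\gamma}{1-\gamma}\le4\gamma$ for $0\le\gamma\le1/2$. The restrictions on $\varepsilon$ ensure that $\gamma\le1/2$ in every example.

### 4.2. The three kinds of learner

#### 4.2.1. Case 1: "No restriction"

**Theorem 4.2.** *Under either* (All) *or* (One), *the sample complexity of unrestricted learners is $\asymp\sigma^2n/\varepsilon^2$. If only the label of $x$ is revealed in each observation, it is $\asymp\sigma n/\varepsilon^2$.*

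**Proof.** The first upper bound is Theorem 3.1. For the second, apply that theorem with the identity map alone and $v=\sqrt\sigma$, as (2.1) permits.

For the lower bounds we simulate noise by a random target, as in [3]. Take $W=[d]\times[M]$ with $Q$ uniform, and fix $I\subset\mathbb Z_k$ with $|I|=\ell$. Let $\mathscr C$ consist of all unions of the cells $K_t=\{t\}\times[M]\times I$.

Put $\gamma=64\varepsilon/\rho$. Given $\vartheta\in\{0,1\}^d$, draw independent bits $Y_{t,u}$, each equal to $\vartheta_t$ with probability $(1+\gamma)/2$. Let
$$T=\{(t,u,j):j\in I,\ Y_{t,u}=1\}.$$
Every error set has at most $\ell$ points per orbit, so (All) holds for every outcome.

Suppose a learner succeeds with $m$ observations. Let $h_t$ be the mean of its hypothesis on $K_t$, and round $h_t$ to obtain $\hat\vartheta_t$. Let $c_\vartheta$ be the union of the cells with $\vartheta_t=1$.

Given the sample and $h$, the bits of the unseen orbits remain independent. So $\operatorname{er}(h)-P(c_\vartheta\Delta T)$ has conditional variance at most $1/M$, and conditional mean at least
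$$\frac{\rho\gamma}d\sum_t|h_t-\vartheta_t|-\frac{2m}M\ \ge\ \frac{32\varepsilon}dD(\hat\vartheta,\vartheta)-\frac{2m}M.$$
By Chebyshev's inequality, $D(\hat\vartheta,\vartheta)\le d/16$ with probability at least $1-\delta-o(1)$ as $M\to\infty$, uniformly over successful learners.

Up to total variation $m^2/M$, the sample can be simulated from $m$ independent pairs $(t,Y)$ by attaching uniform values of $u$ and $j$. Here $t$ is uniform and $Y$ is distributed as $Y_{t,1}$. For large $M$, Lemma 4.1 applies to these pairs with $\delta'=2\delta$ and $\kappa=4\gamma^2$. Thus $m\gtrsim\rho^2n/\varepsilon^2$.

Without side labels, the bit $Y$ is revealed only with probability $\rho$. Then $\kappa=4\rho\gamma^2$, and $m\gtrsim\rho n/\varepsilon^2$. □

#### 4.2.2. Case 2: "No maps at the test point"

The learner of Section 3 examines the images of the point it is classifying. The next result shows the cost of not doing so.

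**Theorem 4.3.** *The following hold both for aggregating learners and for learners not given the maps.*

(i) *Under* (One), *the sample complexity is $\asymp\sigma n/\varepsilon^2$.*

(ii) *Under* (All), *if $\varepsilon\le\beta/2000$, it is $\gtrsim\beta(d\ln(1/\beta)+\lambda)/\varepsilon^2$. If also $\beta\ge k^{-2}$, it is $\asymp\sigma^2(dL+\lambda)/\varepsilon^2$.*

**Proof.** *Step 1: The example.* Let $N\ge2$ and $0<p\le\rho/(2N)$. For each $(t,i)\in[d]\times[N]$, create a *thin* orbit with $\ell$ marked points and a *thick* orbit. Add one spare orbit.

The target is the set of all marked points. The cell $K_{t,i}$ consists of the marked points of its thin orbit and all points of its thick orbit. A concept is a union containing at most one cell from each row $t$. A shattered set has at most one point per row, so the VC dimension is $d$.

Put $\gamma=16\varepsilon/p$. For $\vartheta\in[N]^d$, define $Q_\vartheta$ as follows.

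- Each thin orbit has mass $p/(\rho d)$.
- The thick orbit $(t,i)$ has mass $p(1-\gamma)/d$ if $i=\vartheta_t$, and $p(1+\gamma)/d$ otherwise.
- The spare orbit has the remaining mass, which is nonnegative and independent of $\vartheta$.

The labels do not depend on $\vartheta$. Hence the relative entropy between two laws of an observation is at most $2p\gamma\ln\frac{1+\gamma}{1-\gamma}\le8p\gamma^2$.

*Step 2: Aggregating learners.* An aggregating hypothesis takes a constant value $h_{t,i}$ on each cell. The target has mass $p/d$ in every cell, so the best concept selects the cells $(t,\vartheta_t)$. Let $\hat\vartheta_t$ maximize $h_{t,i}$ over $i$. Then
$$\operatorname{ex}(h)\ge\frac{p\gamma}d\sum_t\Bigl(1-h_{t,\vartheta_t}+\sum_{i\ne\vartheta_t}h_{t,i}\Bigr)\ge\frac{16\varepsilon}dD(\hat\vartheta,\vartheta).$$
Lemma 4.1 yields
$$m\gtrsim p\,(d\ln N+\lambda)/\varepsilon^2.\tag{4.1}$$

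For (i), take $N=2$, $p=\rho/4$ and $c_0=\emptyset$. Assumption (One) holds because $\omega(T)\le\beta/4$.

For (ii), take $N=\lfloor\beta^{-1/2}\rfloor$ and $p=\beta/8$, so that $Np\le\rho/2$. An error set has at most $\ell$ points in each thin orbit, and it meets thick orbits of total mass at most $2p$. Its overlap is therefore at most $\beta/4+2p\le\beta$, and (All) holds.

*Step 3: Hiding the maps.* Replace every orbit by $M$ copies that share its mass equally, and enlarge the cells accordingly. Let $\pi$ permute each cell uniformly and independently, fixing all other points. Transport the maps, $P$ and $T$ by $\pi$. This leaves the class and the overlaps unchanged.

Run a successful learner that is not given the maps on the transported problem, and call its output $h$. Its error is that of $h\circ\pi$ in the untransported problem. Let $\bar h$ equal the unweighted average of $h$ on each cell, and zero outside the cells.

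Condition on the sample, its image under $\pi$, and $h$. On the unseen points of each cell, $\pi$ is still a uniform bijection. At most $km$ points have been seen, each cell has at least $M$ points, and each point has mass at most $1/M$. So the error of $h\circ\pi$ on the cells has conditional mean within $Ckm/M$ of $\operatorname{er}(\bar h)$. By the variance formula for sampling without replacement, its conditional variance is at most $\sum_xP(\{x\})^2\le1/M$.

For large $M$, it follows that $\operatorname{er}(\bar h)\le\operatorname{er}(h\circ\pi)+\varepsilon$ with probability at least $1-\delta$. The copies and $\pi$ can be simulated without knowing $\vartheta$. We have thus built an aggregating learner for Step 1 with parameters $(2\varepsilon,2\delta)$. Taking $\gamma=32\varepsilon/p$, we obtain (4.1) again.

*Step 4: Upper bounds.* With the identity map alone and $r=\mathbf 1_{c_0}$, the learner of Theorem 3.1 is aggregating and does not use the maps. This gives (i). For (ii), the proper learner in the next theorem uses only the observations. Its bound matches because $\beta\ge k^{-2}$ implies $\beta\ge\sigma^2/4$, and $\ln(1/\beta)\ge L$. □

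#### 4.2.3. Case 3: "Proper learning and uniform convergence"

**Theorem 4.4.** *The sample complexity of proper learners is $\asymp\sigma^2(dL+\lambda)/\varepsilon^2$ under* (All), *and $\asymp\sigma(dL+\lambda)/\varepsilon^2$ under* (One).

Estimates of all the probabilities $P(c\Delta T)$ to within $\varepsilon/3$ yield a proper learner. So the lower bounds apply to every uniform estimator, including the empirical means of [12].

**Proof.** In both lower bounds $T=\emptyset$ and $N=\lfloor1/\rho\rfloor\ge2$, so that $\ln N\ge L/4$.

*Step 1: Lower bound under* (All). Choose disjoint sets $I_1,\dots,I_N\subset\mathbb Z_k$ of size $\ell$. Let $W=[d]\times\{0,1\}^N$, and define the disjoint cells
$$K_{t,i}=\{(t,y,j):y_i=1,\ j\in I_i\}.$$
A concept selects exactly one cell from each row. It has at most $\ell$ points per orbit, so (All) holds.

Put $\gamma=32\varepsilon/\rho$. Under $Q_\vartheta$, the row $t$ is uniform. Given $t$, the bits $y_i$ are independent, with mean $(1-\gamma)/2$ for $i=\vartheta_t$ and $(1+\gamma)/2$ otherwise. We may take $\kappa=8\gamma^2$.

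The values $h_{t,i}$ of a proper hypothesis sum to one in each row. Defining $\hat\vartheta$ as before, we have
$$\operatorname{ex}(h)=\frac{\rho\gamma}d\sum_t(1-h_{t,\vartheta_t})\ge\frac{16\varepsilon}dD(\hat\vartheta,\vartheta).$$
Lemma 4.1 gives $m\gtrsim\rho^2(d\ln N+\lambda)/\varepsilon^2$.

*Step 2: Lower bound under* (One). This adapts the proper lower bound of [8]. Put $p=\rho/8$ and $\gamma=16\varepsilon/p$. Each cell $K_{t,i}$ is now a whole orbit, of mass $p(1-\gamma)/d$ if $i=\vartheta_t$ and $p(1+\gamma)/d$ otherwise. A spare orbit has the remaining mass, which is at least $1/2$.

Let $c_0$ consist of $\ell$ points of the spare orbit. The class consists of $c_0$ and the unions of exactly one cell per row. Its VC dimension is $d$, and (One) holds. Since $P(c_0)\ge4p$, every proper hypothesis satisfies
$$\operatorname{ex}(h)\ge\frac{2p\gamma}d\sum_t(1-h_{t,\vartheta_t})\ge\frac{16\varepsilon}dD(\hat\vartheta,\vartheta).$$
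Apply Lemma 4.1 with $\kappa=8p\gamma^2$.

*Step 3: Upper bounds.* Under (One), the best error $\tau$ is at most $\sigma$. For $m\ge d$, ordinary empirical minimization has, with probability at least $1-\delta$, excess error at most
$$C\sqrt{\frac{\tau(d\ln(e/\tau)+\lambda)}m}+C\,\frac{d\ln(em/d)+\lambda}m;$$
see [4,8]. This is at most $\varepsilon$ once $m\ge C\sigma(dL+\lambda)/\varepsilon^2$.

Under (All), we use the following standard inequality [7,18]. Suppose a countable class of $[0,1]$-valued functions has $Pf^2\le\nu^2\le1$. Suppose its $L^2(Q)$ covering numbers are at most $(a/u)^{2d}$ for all $Q$ and $0<u\le1$, where $a\ge e$. Then, with probability at least $1-\delta$,
$$\sup_f|P_mf-Pf|\le C\bigl(\nu\sqrt{\Gamma/m}+\Gamma/m\bigr),\qquad\Gamma=d\ln(a/\nu)+\lambda.$$

Put $H=\min\{1,2\sigma^2/\varepsilon\}\ge\sigma$ and $f_c=\min\{e_c,H\}/H$. By (2.1), truncation changes $Pe_c$ by at most $\varepsilon/2$, and we may take $\nu=\sigma/H$. Also,
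$$Q(f_c-f_{c'})^2\le\frac1{Hk}\sum_jQ\bigl(s_j^{-1}(c\Delta c')\bigr),$$
so Haussler's theorem allows $a=C/\sqrt H$. Hence $\Gamma\le C(dL+\lambda)$. For $m\ge C\sigma^2(dL+\lambda)/\varepsilon^2$, all the truncated means $P(Hf_c)$ are estimated to within $\varepsilon/4$. Their empirical minimizer has excess error at most $\varepsilon$. □

## 5. Relaxing the assumption that the overlap is known

So far the learner has been given $c_0$ and $\beta$. We now remove both. Put $v_*=\inf_{c\in\mathscr C}(Pe_c^2)^{1/2}$. For $k\ge2$, (2.1) gives
$$v_*\le\frac1k+\inf_{c\in\mathscr C}\sqrt{\omega(c\Delta T)}.$$
A concept with nearly smallest overlap need not have nearly smallest error.

**Theorem 5.1.** *Let $k\ge1$. There is a learner, given only the class, the maps, $d$ and $\delta$, such that for every invariant $P$ and every $T$, with probability at least $1-\delta$,*
$$\operatorname{ex}(h)\le C\Bigl(v_*\sqrt{\frac nm}+\frac nm\Bigr).$$

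For $k=1$, $v_*^2$ is the best error in the class, and we recover the rate of [14]. Their classifier, unlike ours, is deterministic and does not use $\delta$. The first term cannot be improved, by Theorem 4.2. Neither can the second: when all the maps are the identity and $T\in\mathscr C$, we have $v_*=0$ and the classical lower bound of order $n/m$ applies [6].

**Proof.** *Step 1: Improving a predictor.* Given any tuple predictor $r$, apply Lemma 3.2 with a constant $H\ge4$ and
$$a_c=u_c^2,\qquad b_c=e_c^2-u_c^2=(e_r-2g_c)(e_c+u_c),\qquad B=2e_r.$$
The first factor of $b_c(x)$ is a convex combination of functions of one bit $\mathbf 1_c(s_jx)$, each bounded in absolute value by $e_r(x)$. The second is a convex combination of such functions bounded by 2. So $b_c$ has the required form.

Since $a_c\le1$ and $a_c\le2e_c^2+2e_r^2$,
$$F_c\ge e_c^2-a_c/H\ge(1-2/H)e_c^2-2e_r^2/H.$$
Let $r'(x)$ be the average over $i$ of the vectors $(\hat c_i(x))[x]$. Take $H$ to be a sufficiently large absolute constant, and use convexity of the square. From a block of $2m'$ observations we obtain, with probability at least $1-\delta'$,
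$$Pe_{r'}^2\le2v_*^2+\frac18Pe_r^2+C\,\frac{d+\ln(1/\delta')}{m'}.\tag{5.1}$$

*Step 2: Iteration.* We may assume $m\ge12$. Let $J$ be the largest integer with $2^{J+1}\le m/3$. Start from the zero predictor. For $j=1,\dots,J$, apply (5.1) on a fresh block of $2^j$ observations, with $\delta'=2^{j-J}\delta/6$. With probability at least $1-\delta/3$, the final predictor $r$ satisfies
$$Pe_r^2\le3v_*^2+8^{-J}+C\sum_{i\ge0}8^{-i}(n+i)2^{i-J}\le3v_*^2+Cn/m.$$

*Step 3: Estimating the second moment.* Let $\hat\mu$ be the mean of $e_r^2$ on another third of the sample. Put $v^2=2\hat\mu+Cn/m$ with $C$ sufficiently large. By the multiplicative Chernoff bounds, with probability at least $1-\delta/3$,
$$Pe_r^2\le v^2\le4Pe_r^2+C'n/m$$
for an absolute constant $C'$. Apply Theorem 3.1 to $r$ and $v$ on the remaining observations, with confidence parameter $\delta/3$. □

## 6. Open problems and conclusions

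Under the overlap assumption of [12], side information reduces the worst-case sample complexity by a factor of order $1/\sigma$, and by no more. Uniform convergence captures this gain only up to a logarithm. If just one concept has small overlap, uniform convergence gives no gain in order, although the full gain remains available to a learner that uses the maps at the test point.

One entry of the table is incomplete. For aggregating learners and learners not given the maps, our bounds under (All) can differ by a factor up to $L$ outside the range marked †. In particular, we do not know whether these learners must pay $\ln k$ when there is no overlap.

We also leave open whether Theorems 3.1 and 5.1 hold with deterministic hypotheses for every $k$, and for which classes the learner can be made efficient. Finally, Proposition 3.3 uses exact invariance. The optimal rate under the approximate invariance of [12, Section 5] remains to be determined.

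## Appendix A. Proof of Proposition 3.3 for general maps

It suffices to define functions $h_j:X\to[0,1]$, independent of $P$, such that
$$h_j\circ s_j=E_P[q_j\mid s_j]\quad\text{almost surely, for every invariant }P.\tag{A.1}$$
Indeed, $|t-y|=y+(1-2y)t$ for $t\in[0,1]$ and $y\in\{0,1\}$. So (A.1) implies that $h=k^{-1}\sum_jh_j$ has error $Pe_q$.

For bounded measurable $f$, put
$$Uf=\frac1k\sum_jf\circ s_j,\qquad\Pi f=\limsup_{N\to\infty}\frac1N\sum_{t<N}U^tf.$$
These definitions involve only the maps. For any invariant $P$, the operator $U$ is a positive contraction of $L^1(P)$ and of $L^\infty(P)$. By the pointwise and mean ergodic theorems for such operators [11], $\Pi f$ is almost surely the orthogonal projection of $f$ onto the fixed space of $U$.

Since $U$ is an average of isometries of $L^2(P)$, strict convexity shows that its fixed functions are almost surely invariant under every $s_j$. Let $\mathscr I$ be the $\sigma$-field of sets that are almost surely invariant under all the maps. Then, almost surely,
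$$\Pi f=E_P[f\mid\mathscr I],\qquad(\Pi f)\circ s_j=\Pi f.$$

Choose refining finite partitions $\mathscr Q_l$ that generate the $\sigma$-field of $X$. For $z\in A\in\mathscr Q_l$, define
$$h_{j,l}(z)=\frac{\Pi(q_j\mathbf 1_{s_j^{-1}A})(z)}{\Pi(\mathbf 1_{s_j^{-1}A})(z)},$$
with $0/0=0$. Then $h_{j,l}\circ s_j$ is a version of $E_P[q_j\mid\mathscr I\vee s_j^{-1}\mathscr Q_l]$. Up to null sets, $\mathscr I$ is contained in the field generated by $s_j$. By martingale convergence, $h_j=\limsup_lh_{j,l}$ satisfies (A.1). □
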